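# Convex Regression with Linearly Many Constraints: Sparsification Can Improve the Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares convex regression imposes $n(n-1)$ supporting-hyperplane inequalities. In dimension $d\ge5$ its worst-case risk $n^{-2/d}$ also exceeds the minimax risk $n^{-4/(d+4)}$. We show that deleting constraints helps with both problems. For a uniform design on a convex body and conservative bounds on values and slopes, we select at most $(d+2)n$ of the inequalities without looking at the responses. The resulting program has risk $O((\log n/n)^{3/(d+2)})$ for every $d\ge5$, which is polynomially smaller than the risk of the full program. For $d\le4$ it is minimax up to logarithmic factors. The selection is balanced, so that the expected room for fitting noise does not depend on the shape of the fit. We also prove two lower bounds. On the cube with $d\ge5$, every $K$-nearest-neighbor relaxation with $K\ge(\log n)^7$ has worst-case risk of exact order $n^{-2/d}$ at the design points. Moreover, no response-independent selection has risk below $n^{-16/(5d)}$, up to a logarithmic factor, so none is minimax when $d\ge17$.

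## 1 Introduction

We consider the estimation of a convex function of $d$ variables from $n$ noisy evaluations at random points. The problem goes back to Hildreth (1954) and appears whenever theory dictates the curvature of a cost, utility or value function. Its standard solution is the least-squares estimator (LSE), which assigns a value and a slope to every observation and requires each resulting plane to lie below all other fitted values (Seijo and Sen, 2011; Lim and Glynn, 2012). This estimator has two known defects. It has quadratically many constraints, and for $d\ge5$ its worst-case risk is $n^{-2/d}$ instead of $n^{-4/(d+4)}$ (Kur et al., 2024; Wang, 2026).

Senapati and Blanchet (2026) address the first defect by comparing each plane only with its $K$ nearest neighbors (KNN). For $d\ge5$, they retain the bound $\widetilde O(n^{-2/d})$ with $\widetilde O(n^{2-1/(2d-1)})$ constraints. They ask for lower bounds on the KNN risk, and whether sparsification can change the suboptimality of least squares. This leads to our question:

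> *How few of the constraints are needed, and can a subset of them give a faster rate than all of them together?*

Our main result is that $(d+2)n$ constraints suffice, and that for $d\ge5$ they give the faster rate $\widetilde O(n^{-3/(d+2)})$. The objective and the data are unchanged, and every deleted constraint is satisfied by the truth. The sample size needed for squared error $\delta$ falls from order $\delta^{-d/2}$ to $\widetilde O(\delta^{-(d+2)/3})$.

We then show that nearest neighbors give no such gain, and we limit what any response-independent selection can gain. As $d$ grows, the risk exponent is $2/d$ for the full and KNN programs and about $4/d$ for minimax estimators. For the best selection of constraints it lies between about $3/d$ and $3.2/d$.

### 1.1 Related work

Kur et al. (2024) proved the suboptimality of the convex LSE using piecewise affine approximations of a quadratic. Both of our lower bounds use truths of this kind. Wang (2026) removed the logarithmic factors and showed that squared bias alone has order $n^{-2/d}$. Chatterjee (2014) expressed the risk of constrained least squares through the gain from fitting noise. Prasadan and Neykov (2024) related optimality to a Lipschitz property of the local Gaussian width, and Wang (2026) uses the fact that the expected gain is a concave function of the truth whose gradient is the bias. We take this viewpoint from them and use it to design constraints.

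Other estimators attain the minimax rate up to logarithmic factors. These include max-affine sieves (Balázs et al., 2015) and the $n^{O(d)}$-time procedure of Kur and Putterman (2022). Our rate for $d\ge5$ is slower than theirs. Our subject is what the least-squares program itself can achieve with a subset of its constraints.

Computational work has mainly aimed at solving the full program (Mazumder et al., 2019; Bertsimas and Mundru, 2021; Lin et al., 2022). Relaxed convexity constraints also appear in the numerical solution of variational problems (Mérigot and Oudet, 2014; Mirebeau, 2016), where the concern is approximation. The closest statistical result is that of Senapati and Blanchet (2026). Finally, Al-Ghattas (2026) showed that a larger constraint set can have smaller least-squares risk, in fixed-dimensional examples with large noise. Corollary 3.3 exhibits such a reversal in the convergence rate of a standard nonparametric problem.

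## 2 Setup and Framework

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, volume or cardinality, and $a^\pm=\max\{\pm a,0\}$. For $u,v\in\mathbb R^n$, let
$$\langle u,v\rangle_n=n^{-1}u^\top v,\qquad \|u\|_n^2=\langle u,u\rangle_n,\qquad \|u\|_{n,1}=n^{-1}\textstyle\sum_i|u_i|.$$
In these expressions a function stands for its values at the design points. We write $\|f\|_A=\sup_A|f|$ for a set $A$, and $\|f\|_{\mathbb P}$ for the $L^2(\mathbb P)$ norm. Constants $c,C>0$ depend only on the fixed model parameters and may change between lines. All statements are for sufficiently large $n$.

### 2.2 Setting

Let $\mathbb P$ be the uniform distribution on a known convex body $\Omega\subset\mathbb R^d$, with $d\ge2$ fixed. For $B_0,L_0>0$, let $\mathcal F$ be the class of convex $L_0$-Lipschitz functions on $\Omega$ bounded in absolute value by $B_0$.

**Assumption 2.1.** We observe $Y_i=f_0(X_i)+\xi_i$, where $f_0\in\mathcal F$ and the $X_i$ are i.i.d. from $\mathbb P$.

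**Assumption 2.2.** The errors are independent of each other and of the design. They have mean zero and satisfy $\mathbb Ee^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all $t$. In the lower bounds, *Gaussian errors* means $\xi_i\sim N(0,\sigma^2)$ with $\sigma>0$.

For values $\theta\in\mathbb R^n$ and slopes $G=(g_1,\dots,g_n)$, put
$$\ell_j(x)=\theta_j+g_j^\top(x-X_j),\qquad r_{ji}=\theta_i-\ell_j(X_i).$$
Given a set $W$ of directed edges and $\mu_n>0$, let $(\widehat\theta,\widehat G)$ solve the program of Senapati and Blanchet (2026):
$$\min\ \tfrac12|\theta-Y|^2+\tfrac{\mu_n}2\sum_i|g_i|^2\quad\text{subject to}\quad|\theta_i|\le B,\quad|g_i|\le L,\quad r_{ji}\ge0\ \text{ for }(j,i)\in W.\tag{1}$$

**Assumption 2.3.** The constants $B$ and $L$ are fixed, with $B>B_0$ and $L>L_0$.

The full edge set $E_F$ contains all ordered pairs of distinct indices. The set $E_K$ contains $(j,i)$ when $X_i$ is among the $K$ nearest neighbors of $X_j$. We call $W$ *oblivious* if it depends only on the design and on independent auxiliary randomness. With $\theta^0=(f_0(X_i))_{i\le n}$, its worst-case risk is
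$$\mathcal R(W)=\sup_{f_0\in\mathcal F}\mathbb E\|\widehat\theta-\theta^0\|_n^2 .$$
Our target rate is
$$\varepsilon_n^2=\begin{cases}(\log n/n)^{4/(d+4)},&d=2,3,\\ n^{-1/2}(\log n)^{3/2},&d=4,\\ (\log n/n)^{3/(d+2)},&d\ge5.\end{cases}$$

## 3 Risk Decomposition and Bounds

Comparing the optimizer with any feasible pair $(\theta^*,G^*)$ gives
$$\tfrac12\|\widehat\theta-\theta^0\|_n^2\le\underbrace{\langle\xi,\widehat\theta-\theta^*\rangle_n}_{\text{(i)}}+\underbrace{\tfrac12\|\theta^*-\theta^0\|_n^2}_{\text{(ii)}}+\frac{\mu_n}{2n}\sum_i|g_i^*|^2.\tag{2}$$
The usual choice is $\theta^*=\theta^0$. Term (i) is then the correlation of the fit with the noise, and its supremum over the feasible set only grows when constraints are deleted. We instead let $\theta^*$ depend on the noise. We choose the edges so that some $\theta^*$ close to the truth correlates with the noise almost as well as any feasible vector does.

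**Table 1.** Edge counts and risk bounds, up to logarithmic factors. The KNN columns are from Senapati and Blanchet (2026).

| Dimension | KNN edges | KNN risk | Edges in $W_{\rm bal}$ | Edges in $W^+_{\rm bal}$ | Our risk |
|---|---|---|---|---|---|
| $d=2$ | $n^{14/9}$ | $n^{-2/3}$ | $4n$ | $n$ | $n^{-2/3}$ |
| $d=3$ | $n^{61/35}$ | $n^{-4/7}$ | $5n$ | $n^{8/7}$ | $n^{-4/7}$ |
| $d=4$ | $n^{13/7}$ | $n^{-1/2}$ | $6n$ | $n^{4/3}$ | $n^{-1/2}$ |
| $d\ge5$ | $n^{2-1/(2d-1)}$ | $n^{-2/d}$ | $(d+2)n$ | $n^{2-4/(d+2)}$ | $n^{-3/(d+2)}$ |

### 3.1 Balanced edge sets

Set $H=\varepsilon_n^{2/3}$. A *cell* is a half-open cube of the grid $H\mathbb Z^d$ that meets the interior of $\Omega$. It is *interior* if its distance from $\partial\Omega$ exceeds $C_1H$, with $C_1$ from Lemma A.1. Otherwise it is a *boundary* cell.

Reserve the first $n_0=\lceil C_0H^{-d}\log n\rceil=o(n)$ observations, with $C_0$ large, and call the others *leaves*. Lemma A.1 selects $O(H^{-d})$ *hubs* $X_\alpha$ among the reserved points. It also provides two partitions of unity $(p_\alpha)$ and $(q_\alpha)$ on $\Omega$, where $p_\alpha$ and $q_\alpha$ are supported within $CH$ of $X_\alpha$, such that
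$$\sum_\alpha p_\alpha(x)X_\alpha=x\quad\text{on interior cells},\tag{3}$$
$$\int q_\alpha\,d\mathbb P=\int p_\alpha\,d\mathbb P,\qquad\int(x-X_\alpha)\,q_\alpha(x)\,d\mathbb P(x)=0.\tag{4}$$
Let $S_Q$ be the set of hubs with $p_\alpha>0$ somewhere on $Q\cap\Omega$, and fix one hub $\alpha_Q\in S_Q$. The set $W_{\rm bal}$ has three kinds of edges.

1. **Short hub edges.** Keep all ordered pairs in $S_Q\cup S_{Q'}$ whenever the closures of the cells $Q,Q'$ meet.
2. **Other reserved points.** Join each one, in both directions, to the hub $\alpha_Q$ of its cell.
3. **Leaves.** Independently for each leaf $i$, draw a hub $J_i$ from $q(X_i)$ and a random probability vector $w_i$ with conditional mean $p(X_i)$. Keep $(J_i,i)$, and keep $(i,\alpha)$ whenever $w_{i\alpha}>0$.

In a boundary cell, $w_i$ is the point mass at a hub drawn from $p(X_i)$. In an interior cell $Q$, it is a random vertex of the polytope
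$$\Big\{w\in[0,\infty)^{S_Q}:\ \sum_\alpha w_\alpha=1,\ \sum_\alpha w_\alpha X_\alpha=X_i\Big\}.$$
By (3), this polytope contains $p(X_i)$, so some law on its vertices has that mean. Each vertex has at most $d+1$ nonzero entries.

The set $W_{\rm bal}^+$ additionally contains all ordered pairs of hubs. From the fitted planes we form two predictors:
$$\widehat F(x)=\widehat\ell_{\alpha_Q}(x)\quad\text{for }x\in Q,\qquad\widehat f_{\rm hub}(x)=\max_{\text{hubs }\alpha}\widehat\ell_\alpha(x).$$
If the reserved points fail the hypothesis of Lemma A.1, we keep no edges and predict zero.

**Theorem 3.1 (Linearly many constraints).** *Suppose Assumptions 2.1–2.3 hold and $\mu_n\le C_\mu\varepsilon_n^2$. Then $|W_{\rm bal}|\le(d+2)n$, and for both $W=W_{\rm bal}$ and $W=W_{\rm bal}^+$,*
$$\sup_{f_0\in\mathcal F}\mathbb E\Big[\|\widehat\theta-\theta^0\|_n^2+\|\widehat F-f_0\|_{\mathbb P}^2\Big]\le C\varepsilon_n^2.$$
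*For $W=W_{\rm bal}^+$, the convex predictor also satisfies $\sup_{f_0\in\mathcal F}\mathbb E\|\widehat f_{\rm hub}-f_0\|_{\mathbb P}^2\le C\varepsilon_n^2$.*

The proof rests on a cancellation. The edges confine each leaf to an interval whose endpoints are affine in the hub variables. A leaf correlates best with its noise at the upper endpoint when $\xi_i>0$ and at the lower endpoint otherwise. The expected gain is therefore proportional to the expected length of the interval. This length has order $H^2$, far above the target $H^3$. By (4), however, it is exactly the same for every choice of the hub variables, so it drops out of term (i). The remaining terms are of order $\varepsilon_n^2$. Appendices A and B contain the proof.

The order of the edge count is optimal. If $|W|\le n/4$, at least half of the points lie on no edge and are fitted by their clipped responses. Under Gaussian errors the risk then does not tend to zero.

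### 3.2 Nearest-neighbor edge sets

We next determine the worst-case risk of the KNN fitted values. We also bound from below the risk of the usual predictor $\widehat f_K=\max_{j\le n}\widehat\ell_j$.

**Theorem 3.2 (Nearest neighbors preserve suboptimality).** *Let $\Omega=[0,1]^d$ with $d\ge5$. Suppose Assumptions 2.1–2.3 hold with Gaussian errors and $\mu_n\le C_\mu n^{-2/d}$. Uniformly over $(\log n)^7\le K\le n-1$,*
$$cn^{-2/d}\le\mathcal R(E_K)\le Cn^{-2/d},\qquad\sup_{f_0\in\mathcal F}\mathbb E\|\widehat f_K-f_0\|_{\mathbb P}^2\ge cn^{-2/d}.$$

A KNN fit is convex on small cells, where it can correlate strongly with the noise only if it curves in every direction. Near a piecewise affine truth it cannot do so, and the optimizer moves away from the truth to gain curvature. Appendix C gives the argument. Since $E_{n-1}=E_F$, the two theorems compare programs with the same objective, tuning constants, loss and class of truths.

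**Corollary 3.3 (Deleting constraints improves the rate).** *In the setting of Theorem 3.2 with $\mu_n\le C_\mu\varepsilon_n^2$,*
$$\frac{\mathcal R(W_{\rm bal})}{\mathcal R(E_F)}\le C\,n^{-\frac{d-4}{d(d+2)}}(\log n)^{\frac3{d+2}}.$$

### 3.3 Arbitrary oblivious edge sets

**Theorem 3.4 (A limit for every sparsification).** *Let $d\ge5$. Suppose Assumptions 2.1–2.3 hold with Gaussian errors and $\mu_n=o(n^{-2/d})$. Every oblivious edge set, of any size, satisfies*
$$\mathcal R(W)\ge c\,n^{-16/(5d)}(\log n)^{-1/2}.$$
*In particular, for $d\ge17$ every such set misses the rate $n^{-4/(d+4)}$ by a power of $n$.*

Here we shift the kinks of a piecewise affine truth while holding the design, noise and edges fixed. If all the resulting fits were accurate near their kinks, their average would have slack at a constant fraction of the points. Spending this slack on the noise would contradict optimality. The argument uses the fact that the feasible values of (1) are closed under coordinatewise maxima, whatever the edges. Appendix D gives the proof.

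## 4 Conclusion and future directions

The choice of constraints affects the statistical rate of convex regression as well as its cost. A balanced selection of linear size improves on the full program in every dimension $d\ge5$, whereas nearest neighbors reproduce its rate.

Several questions remain. The best exponent over oblivious edge sets lies between $3/(d+2)$ and $\min\{4/(d+4),16/(5d)\}$, and we do not know whether the minimax rate is attainable for $5\le d\le16$. Our construction uses the design distribution and the strict inequalities in Assumption 2.3. Its convex predictor needs the larger set $W_{\rm bal}^+$ and uses only hub planes. We make no claim about the maximum of all $n$ planes. Finally, the results are asymptotic in fixed dimension, and we have not tested the construction numerically.

## References

Al-Ghattas, O. (2026). Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041.

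Balázs, G., György, A. and Szepesvári, C. (2015). Near-optimal max-affine estimators for convex regression. *AISTATS*.

Bertsimas, D. and Mundru, N. (2021). Sparse convex regression. *INFORMS J. Comput.* 33.

Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.

Bronshtein, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.* 17.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* 42.

Hildreth, C. (1954). Point estimates of ordinates of concave functions. *J. Amer. Statist. Assoc.* 49.

Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2024). Convex regression in multidimensions: Suboptimality of least squares estimators. *Ann. Statist.* 52.

Kur, G. and Putterman, E. (2022). An efficient minimax optimal estimator for multivariate convex regression. *COLT*.

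Lim, E. and Glynn, P. W. (2012). Consistency of multidimensional convex regression. *Oper. Res.* 60.

Lin, M., Sun, D. and Toh, K.-C. (2022). An augmented Lagrangian method with constraint generation for shape-constrained convex regression problems. *Math. Program. Comput.* 14.

Mazumder, R., Choudhury, A., Iyengar, G. and Sen, B. (2019). A computational framework for multivariate convex regression and its variants. *J. Amer. Statist. Assoc.* 114.

Mérigot, Q. and Oudet, É. (2014). Handling convexity-like constraints in variational problems. *SIAM J. Numer. Anal.* 52.

Mirebeau, J.-M. (2016). Adaptive, anisotropic and hierarchical cones of discrete convex functions. *Numer. Math.* 132.

Prasadan, A. and Neykov, M. (2024). Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911.

Seijo, E. and Sen, B. (2011). Nonparametric least squares estimation of a multivariate convex regression function. *Ann. Statist.* 39.

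Senapati, A. and Blanchet, J. (2026). Convex regression at scale: Geometry-preserving constraint sparsification. arXiv:2611.01744.

Wang, X. (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.

## Appendix A. Hub geometry and noise estimates

In this appendix $H$ is any sufficiently small mesh size and $N=nH^d$. We use four standard facts.

**(F1)** For $x\in\Omega$ and $r\le1$, the set $\Omega\cap B(x,r)$ contains a ball of radius $cr$. This follows by shrinking $\Omega$ toward $x$.

**(F2)** For bounded $r$, the points within $r$ of $\partial\Omega$ have volume at most $Cr$. In particular, the boundary cells have total volume at most $CH$.

**(F3)** Suppose $n\mathbb P(A)\le Cm$ with $m\ge\log n$, and the $T_i$ are independent with $|T_i|\le C(1+|\xi_i|)\mathbf 1\{X_i\in A\}$. By Bernstein's inequality, $|\sum_i(T_i-\mathbb ET_i)|\le C\sqrt{m\log n}$ except with probability $n^{-20}$. We apply this to $O(n)$ sums.

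**(F4)** Split a cell $Q$ into $4^d$ equal subcubes. If each contains at least $cN$ points indexed by a set $I$, then every affine $P$ satisfies
$$\|P\|_Q^k\le\frac CN\sum_{i\in I,\,X_i\in Q}|P(X_i)|^k,\qquad k=1,2.$$
Indeed, $|P|\ge\|P\|_Q/2$ on the subcube at a corner where $|P|$ is largest.

### A.1 Two balanced partitions of unity

**Lemma A.1.** *There are constants $c_0,C_1$ with the following property. Suppose a finite subset of $\Omega$ meets every ball of radius $c_0H$ contained in $\Omega$. Then it contains distinct hubs $X_\alpha$, at most $C$ in any ball of radius $H$, for which there are partitions of unity satisfying (3), (4) and:*

*(a) $p_\alpha/2\le q_\alpha\le2p_\alpha$, and $p_\alpha$ is a nonzero function supported within $CH$ of $X_\alpha$.*

*(b) If $Q$ is interior and $\alpha\in S_Q$, then $p_\alpha\ge c$ on the concentric cube of side $H/2$.*

*(c) If $Q$ is interior, $S\subset S_Q$ has $d+1$ elements and $P$ is affine, then $\|P\|_Q\le C\max_{\alpha\in S}|P(X_\alpha)|$.*

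*Proof.* For $a\in H\mathbb Z^d$ let $\psi_a(x)=\prod_k(1-|x_k-a_k|/H)^+$. These functions satisfy $\sum_a\psi_a=1$ and $\sum_a\psi_a(x)a=x$. Let $\mathcal A$ be the set of $a$ for which $\psi_a$ is supported in $\Omega$.

Any other lattice point $a'$ with $\psi_{a'}\not\equiv0$ on $\Omega$ lies within $\sqrt dH$ of $\partial\Omega$. By (F1), it also lies within $CH$ of some $a\in\mathcal A$. Add $\psi_{a'}$ to one such $\psi_a$. This produces a partition of unity $(\varphi_a)_{a\in\mathcal A}$ on $\Omega$, with $\psi_a\le\varphi_a\le1$ and $\varphi_a$ supported within $CH$ of $a$.

Let $m_a$ and $\Sigma_a$ be the mean and covariance of the probability measure proportional to $\varphi_a\,d\mathbb P$. This measure is a mixture in which the normalized $\psi_a$ has weight at least $c$. Hence $\Sigma_a\succeq cH^2I$. Since $B(a,H)\subset\Omega$ and $\Omega$ is convex, also $B(m_a,cH)\subset\Omega$. If $C_1$ is large, each corner $a$ of an interior cell has $\varphi_a=\psi_a$ and $m_a=a$, and all other $\varphi_{a'}$ vanish on that cell.

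Let $v_0,\dots,v_d$ be the unit vertices of a regular simplex centered at zero, and fix a small $\eta>0$. We choose one hub for each $\alpha=(a,k)$, in turn, inside $B(m_a+\eta Hv_k,\eta^2H)\subset\Omega$. Consider the affine hulls of at most $d$ earlier hubs lying within a large constant multiple of $H$ from $a$. There are boundedly many such hulls. For small $c_0$, a volume comparison gives a point of the concentric ball of half the radius at distance at least $2c_0H$ from all of them. Choose $X_\alpha$ within $c_0H$ of that point.

The hubs are then distinct. Any $d+1$ hubs attached to corners of one cell span a simplex of volume at least $(c_0H)^d/d!$, lying within $CH$ of the cell.

For small $\eta$, we have $m_a=\sum_k\pi_{(a,k)}X_{(a,k)}$ with barycentric weights $\pi_{(a,k)}\ge1/(2d+2)$. For $\alpha=(a,k)$ define
$$p_\alpha=\pi_\alpha\varphi_a,\qquad q_\alpha(x)=p_\alpha(x)\big[1+(X_\alpha-m_a)^\top\Sigma_a^{-1}(x-m_a)\big].$$
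The correction inside the brackets is at most $C\eta\le1/2$ in absolute value, which gives (a). Its $\pi$-weighted sum over $k$ is zero, so $\sum_\alpha q_\alpha=1$. The definitions of $m_a$ and $\Sigma_a$ give
$$\int q_\alpha\,d\mathbb P=\int p_\alpha\,d\mathbb P,\qquad\int(x-m_a)q_\alpha\,d\mathbb P=(X_\alpha-m_a)\int p_\alpha\,d\mathbb P,$$
which is (4). On an interior cell, $\sum_\alpha p_\alpha(x)X_\alpha=\sum_a\psi_a(x)a=x$, and $S_Q$ consists of the hubs attached to its corners. This proves (3) and (b). The volume bound on simplices proves (c). ∎

### A.2 Regularity of the hub variables

Write $z=(\theta_\alpha,g_\alpha)_\alpha$ for the hub variables. Call $z$ *admissible* if it satisfies the bounds in (1) and the constraints on the short hub edges. Let $P_Q=\ell_{\alpha_Q}$, and let $F_z$ equal $P_Q$ on each cell $Q$. Both are linear in $z$. Define
$$D_Q(z)=\max_{\alpha\in S_Q}\|\ell_\alpha-P_Q\|_Q+H|g_{\alpha_Q}|\,\mathbf 1\{Q\text{ boundary}\},$$
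$$\bar D_Q(z)=D_Q(z)+H\,\mathbf 1\{Q\text{ boundary}\}.$$
The function $D_Q$ is a seminorm.

**Lemma A.2.** *Let $z$ be admissible.*

*(a) We have $\bar D_Q\le CH$ and $H^d\sum_Q\bar D_Q\le CH^2$. Hence $H^d\sum_Q\bar D_Q^2\le CH^3$.*

*(b) For $x,y$ in the union of the cells, $|F_z(x)-F_z(y)|\le C(H+|x-y|)$.*

*(c) Let $f$ be convex and $L$-Lipschitz on $\mathbb R^d$, with $f\ge\ell_\alpha$ and $f(X_\alpha)=\theta_\alpha$ for $\alpha\in S_Q$. Then $0\le f-P_Q\le C\bar D_Q$ on $Q$.*

*Proof.* The two directions of a short edge give $|\theta_\alpha-\theta_\beta|\le L|X_\alpha-X_\beta|\le CH$. Together with the slope bound, this yields $\bar D_Q\le CH$. Following a segment in the interior of $\Omega$ through touching cells yields (b).

Put $\bar x(x)=\sum_\beta p_\beta(x)X_\beta$. Expanding $r_{\alpha\beta}$ and using (4), we obtain
$$\sum_{\alpha,\beta}r_{\alpha\beta}\int q_\alpha p_\beta\,d\mathbb P=\sum_\alpha\int q_\alpha(x)\,g_\alpha^\top\big(x-\bar x(x)\big)\,d\mathbb P(x)\le CH^2.$$
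The inequality holds because $x-\bar x(x)$ vanishes on interior cells and has norm at most $CH$ elsewhere. Every term on the left is nonnegative, since overlapping weights belong to a common $S_Q$. Lemma A.1(a,b) therefore gives
$$H^d\sum_{Q\text{ interior}}\ \max_{\alpha,\beta\in S_Q}r_{\alpha\beta}\le CH^2.$$
Since $(\ell_\alpha-P_Q)(X_\beta)=r_{\alpha_Q\beta}-r_{\alpha\beta}$, Lemma A.1(c) bounds $D_Q$ by a constant times this maximum. The boundary cells contribute at most $CH^2$ by (F2). This proves (a).

On a boundary cell, (c) follows from the Lipschitz bounds. On an interior cell, (3) and convexity give
$$f(x)-P_Q(x)\le\sum_\alpha p_\alpha(x)\,(\ell_\alpha-P_Q)(X_\alpha)\le CD_Q.\qquad∎$$

### A.3 Correlation with the noise

The next proof uses dyadic piecewise polynomial approximation, in the manner of Birman and Solomjak (1967).

**Lemma A.3.** *Suppose $N\ge\log n$. With probability at least $1-n^{-10}$, the following holds for every choice of hubs as in Lemma A.1, all admissible $z,z'$, and all $\rho_*=2^kH\le1$ with integer $k\ge0$. For $F=F_z-F_{z'}$,*
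$$|\langle\xi,F\rangle_n|\le C\sqrt{\frac{\log n}n}\Big[\rho_*^{-d/2}\|F\|_{\mathbb P}+\sum_{\rho=H,2H,\dots,\rho_*}\rho^{2-d/2}\Big].$$

*Proof.* At level $\rho$, consider the cubes $R$ of $\rho\mathbb Z^d$ that meet the interior of $\Omega$. Apply (F3) to $\xi_i$ times each of $d+1$ normalized affine basis functions on each $R$. Simultaneously for all levels, all $R$ and all affine $P$,
$$\Big|\frac1n\sum_{X_i\in R}\xi_iP(X_i)\Big|\le C\sqrt{\frac{\log n}{n\rho^d}}\ \rho^d\|P\|_R.\tag{5}$$

Let $P_Q$ now denote the pieces of $F$, and let $D_Q=D_Q(z-z')$. Call $R$ *regular* if it is a union of interior cells. For regular $R$, let $P_R$ be the average of $P_Q$ over $Q\subset R$. Otherwise let $P_R=P_Q$ for one cell $Q\subset R$. Writing $R'$ for the parent of $R$, we claim that at each level $\rho<\rho_*$,
$$\rho^d\sum_R\|P_R-P_{R'}\|_R\le C\rho^2.\tag{6}$$
By (F2), at most $C\rho^{1-d}$ parents are not regular. Each corresponding norm is at most $C\rho$, by Lemma A.2(b) and the slope bound.

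Suppose $R'$ is regular, and put $m=2\rho/H$. Adjacent interior cells have a hub in common, so
$$\|P_Q-P_{Q'}\|_{R'}\le Cm(D_Q+D_{Q'})\quad\text{for adjacent }Q,Q'\subset R'.$$
Join each of the $m^{2d}$ ordered pairs of cells in $R'$ by the lattice path that changes the coordinates in order. Each adjacent pair lies on at most $m^{d+1}$ paths. Averaging gives $\|P_R-P_{R'}\|_R\le Cm^{2-d}\sum_{Q\subset R'}D_Q$. By Lemma A.2(a), the regular parents contribute at most $Cm^2H^2\le C\rho^2$ to (6). This proves the claim.

At the top level, a regular cube satisfies
$$\rho_*^d\|P_R\|_R\le C\int_R|F|+C\int_R|F-P_R|.$$
By (6), the last integrals sum to at most $C\rho_*^2$. For a cube that is not regular, pick $x\in R\cap\operatorname{int}\Omega$. Lemma A.2(b) and (F1) give
$$\rho_*^d\|P_R\|_R\le C\rho_*^{d+1}+C\int_{\Omega\cap B(x,\rho_*)}|F|.$$
There are at most $C\rho_*^{1-d}$ such cubes, and the balls have bounded overlap. Thus
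$$\rho_*^d\sum_R\|P_R\|_R\le C\|F\|_{\mathbb P}+C\rho_*^2.$$
Write $F$ as its top-level approximation plus the increments $P_R-P_{R'}$, and apply (5) to every term. ∎

## Appendix B. Balanced edge sets

We prove Theorem 3.1. Here $H^3=\varepsilon_n^2$. In every dimension $NH^2\ge\log n$, so $n_0\le CnH^2$. For large $C_0$, a union bound over a fine grid shows that the reserved points satisfy the hypothesis of Lemma A.1 with probability at least $1-n^{-10}$. The number of edges in $W_{\rm bal}$ is at most
$$(d+2)(n-n_0)+2n_0+CH^{-d}\le(d+2)n.$$
The rest of the argument applies to both edge sets.

### B.1 The balance identity

For a leaf $i$, define
$$U_i(z)=\sum_\alpha w_{i\alpha}\theta_\alpha,\qquad V_i(z)=\ell_{J_i}(X_i),\qquad e_i=L\Big|\sum_\alpha w_{i\alpha}X_\alpha-X_i\Big|.$$
The incoming edge, and the $w_i$-average of the outgoing edges, show that every feasible pair satisfies
$$V_i(z)\le\theta_i\le U_i(z)+e_i.\tag{7}$$
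Conditionally on the reserved points, (4) gives, for every fixed $z$,
$$\mathbb EU_i(z)=\sum_\alpha\theta_\alpha\int p_\alpha\,d\mathbb P=\sum_\alpha\int q_\alpha\ell_\alpha\,d\mathbb P=\mathbb EV_i(z).\tag{8}$$

If $X_i\in Q$, then
$$\begin{aligned}U_i(z)-F_z(X_i)&=\sum_\alpha w_{i\alpha}(\ell_\alpha-P_Q)(X_\alpha)+g_{\alpha_Q}^\top\Big(\sum_\alpha w_{i\alpha}X_\alpha-X_i\Big),\\ V_i(z)-F_z(X_i)&=(\ell_{J_i}-P_Q)(X_{J_i})+(g_{J_i}-g_{\alpha_Q})^\top(X_i-X_{J_i}).\end{aligned}\tag{9}$$
Both expressions are combinations, with bounded random coefficients, of boundedly many fixed linear functionals of $z$. These functionals are the values $(\ell_\alpha-P_Q)(X_\alpha)$ and the coordinates of $H(g_\alpha-g_{\alpha_Q})$ for $\alpha\in S_Q$, together with the coordinates of $Hg_{\alpha_Q}$ if $Q$ is a boundary cell. Each is at most $CD_Q(z)$ in absolute value.

Also $e_i\le CH$, with $e_i=0$ on interior cells. Every feasible pair therefore satisfies
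$$|\theta_i-F_z(X_i)|\le C\bar D_Q(z)\quad\text{for leaves in }Q.\tag{10}$$
For reserved points, their edges and Lemma A.2(a,b) give $|\theta_i-F_z(X_i)|\le CH$.

**Lemma B.1.** *Define*
$$\Lambda(z)=\frac1n\sum_{i>n_0}\Big[\xi_i^+\big(U_i(z)-F_z(X_i)\big)-\xi_i^-\big(V_i(z)-F_z(X_i)\big)\Big].$$
*With conditional probability at least $1-n^{-10}$, we have $|\Lambda(z)|\le CH^3$ for all admissible $z$.*

*Proof.* The errors are centered, so $\mathbb E\xi_i^+=\mathbb E\xi_i^-$. Independence and (8) imply $\mathbb E\Lambda(z)=0$ for every fixed $z$. In each cell, apply (F3) to the summed coefficient of each functional listed after (9). Simultaneously for all $z$,
$$|\Lambda(z)|=|\Lambda(z)-\mathbb E\Lambda(z)|\le\frac{C\sqrt{N\log n}}n\sum_QD_Q(z)=C\sqrt{\frac{\log n}N}\,H^d\sum_QD_Q(z).$$
Now use $\log n/N\le H^2$ and Lemma A.2(a). ∎

### B.2 A comparison point that fits the noise

Extend $f_0$ to a convex $L_0$-Lipschitz function on $\mathbb R^d$. Let $f^*$ be its convolution with a fixed smooth even density, rescaled to be supported in $B(0,TH)$. The constant $T$ is chosen below. The function $f^*$ is convex and $L_0$-Lipschitz, its Hessian has norm at most $C/(TH)$, and $0\le f^*-f_0\le L_0TH$.

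The integral of $f_0(x+y)-2f_0(x)+f_0(x-y)$ along any segment parallel to $y$ is at most $2L_0|y|^2$. Hence $\int_\Omega(f^*-f_0)\le C(TH)^2$. Once $T$ is fixed,
$$\mathbb E\|f^*-f_0\|_n^2=\|f^*-f_0\|_{\mathbb P}^2\le CH^3.\tag{11}$$

Give the reserved points the values and gradients of $f^*$, and let $z^*$ be the resulting hub variables. For each leaf set
$$\theta_i^*=\begin{cases}U_i(z^*)+e_i,&\xi_i>0,\\V_i(z^*),&\xi_i\le0.\end{cases}$$

**Lemma B.2.** *For a sufficiently large fixed $T$, the leaves can almost surely be given slopes that make $(\theta^*,G^*)$ feasible for $W_{\rm bal}^+$.*

*Proof.* All constraints among reserved points hold by convexity of $f^*$. Convexity and the Lipschitz bound also give
$$V_i(z^*)\le f^*(X_i)\le U_i(z^*)+e_i.\tag{12}$$
Thus the incoming constraint of each leaf holds. For its outgoing constraints, it suffices to find $|g_i^*|\le L$ with
$$\theta_\alpha^*-g_i^{*\top}(X_\alpha-X_i)=U_i(z^*)+e_i\quad\text{whenever }w_{i\alpha}>0.$$
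In a boundary cell there is one such $\alpha$, and $g_i^*=L(X_i-X_\alpha)/|X_i-X_\alpha|$ works.

In an interior cell there are almost surely exactly $d+1$ such hubs. Let $g_i^*$ be the gradient of the affine interpolant of $f^*$ at these hubs. At each of them, the interpolant differs from the tangent plane of $f^*$ at $X_i$ by at most $CH/T$. Lemma A.1(c) gives $|g_i^*|\le L_0+C/T$, with $C$ independent of $T$. Choose $T$ so that this is at most $L$.

Finally, $|\theta_i^*|\le B_0+CH\le B$ for large $n$. ∎

### B.3 Proof of Theorem 3.1

We work on the intersection of the events above, the event of Lemma A.3, and the following consequences of Bernstein's inequality:

- Each cell contains at most $CN$ points.
- The leaves satisfy the hypothesis of (F4) in every interior cell.
- $\sum_{i\le n_0}|\xi_i|\le Cn_0$.

The complement has probability $O(n^{-10})$. All losses are bounded, so it contributes negligibly.

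Let $\widehat z$ be the fitted hub variables, and put $\delta=\widehat z-z^*$. For every leaf, (7) and the definition of $\theta_i^*$ give
$$\xi_i(\widehat\theta_i-\theta_i^*)\le\xi_i^+U_i(\delta)-\xi_i^-V_i(\delta).$$
For a reserved point, $\xi_i(\widehat\theta_i-\theta_i^*)\le\xi_iF_\delta(X_i)+CH|\xi_i|$. Summing, and using the linearity of $\Lambda$ and Lemma B.1, we get
$$\langle\xi,\widehat\theta-\theta^*\rangle_n\le\langle\xi,F_\delta\rangle_n+\Lambda(\delta)+CH\frac{n_0}n\le\langle\xi,F_\delta\rangle_n+CH^3.\tag{13}$$

Apply Lemma A.3 with $\rho_*\asymp(\log n/n)^{1/(d+4)}$ for $d\le3$, and with $\rho_*\asymp1$ for $d\ge4$. Its sum has order $\rho_*^{2-d/2}$, $\log n$ or $H^{2-d/2}$ according as $d\le3$, $d=4$ or $d\ge5$. In each case,
$$|\langle\xi,F_\delta\rangle_n|\le C\varepsilon_n\|F_\delta\|_{\mathbb P}+C\varepsilon_n^2.\tag{14}$$

On an interior cell, (F4) and (10) give
$$\|F_\delta\|_Q^2\le\frac CN\sum_{X_i\in Q}(\widehat\theta_i-\theta_i^*)^2+C\bar D_Q(\widehat z)^2+C\bar D_Q(z^*)^2.$$
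By (F1), each boundary cell $Q$ lies within $CH$ of an interior cell $Q'$. Lemma A.2(b) gives $\|F_\delta\|_Q\le\|F_\delta\|_{Q'}+CH$, and each $Q'$ is used boundedly many times. Summing, with Lemma A.2(a) and (F2), yields
$$\|F_\delta\|_{\mathbb P}^2\le C\|\widehat\theta-\theta^*\|_n^2+CH^3.\tag{15}$$

By (9) and (12), a leaf in $Q$ has $|\theta_i^*-f^*(X_i)|\le C\bar D_Q(z^*)$. Hence
$$\|\theta^*-\theta^0\|_n^2\le2\|f^*-f_0\|_n^2+CH^3.\tag{16}$$
Substitute (13)–(16) into (2), and use $C\varepsilon_nt\le t^2/4+C^2\varepsilon_n^2$. This gives
$$\|\widehat\theta-\theta^0\|_n^2+\|F_\delta\|_{\mathbb P}^2\le C\varepsilon_n^2+C\|f^*-f_0\|_n^2.$$
Taking expectations and using (11) proves the bound for the fitted values.

For the first predictor, write
$$\widehat F-f_0=F_\delta+(F_{z^*}-f^*)+(f^*-f_0).$$
The middle term has squared norm at most $CH^3$ by Lemma A.2(a,c), and the other two have already been bounded. For $W_{\rm bal}^+$, all hub constraints are present, so $\widehat f_{\rm hub}(X_\alpha)=\widehat\theta_\alpha$ at every hub. Lemma A.2(a,c) then gives $\|\widehat f_{\rm hub}-\widehat F\|_{\mathbb P}^2\le CH^3$. ∎

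## Appendix C. Nearest-neighbor edge sets

In this appendix and the next, put $h=n^{-1/d}$. Call $j$ *isolated* if every other design point is at sup-norm distance at least $h$ from $X_j$. This event has probability at least $(1-C/n)^{n-1}\ge c$.

Let $I_{s,\tau}$ be the piecewise linear interpolant of $t\mapsto t^2$ with knots $\tau+s\mathbb Z$. Its slope jumps by $2s$ at each knot, and $0\le I_{s,\tau}(t)-t^2\le s^2/4$. For a small fixed $\kappa>0$ and all $s\le1$, the class $\mathcal F$ contains
$$f_{s,\tau}(x)=\kappa\sum_{k=1}^dI_{s,\tau}(x_k).$$

We now prove Theorem 3.2. Write $u=\widehat\theta-\theta^0$. Choose $H$ to be the reciprocal of an integer, with $N=nH^d\asymp(\log n)^6$. Since $d\ge5$,
$$N^{-2/d}H^2=h^2,\qquad\sqrt{\log n/N}\,H^2=o(h^2).\tag{17}$$

### C.1 Local convexity and the upper bound

Put $\eta_n=(\log n)^{-1/d}$ and fix a large constant $A$. Outside an event of probability $O(n^{-10})$, the following hold:

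- $E_K$ contains every pair at distance at most $3AH$.
- Every point of $\Omega$ is within $\eta_nH$ of a design point.
- Every cell satisfies the hypothesis of (F4).

Choose hubs from the whole design by Lemma A.1. They serve only in the analysis. The fitted hub variables $\widehat z$ are admissible, and $P_Q$ and $\bar D_Q$ below refer to them.

For a cell $Q$, let $f_Q$ be the maximum of the fitted planes of the points within $AH$ of $Q$. It is convex and $L$-Lipschitz, and it equals $\widehat\theta_i$ at each of these points. Let $\Gamma(x)=\widehat\ell_j(x)$, where $X_j$ is the design point nearest to $x$.

Let $Q^*$ be the cube concentric with $Q$ of side $4dH$. Multiples of a box denote concentric dilates. Let $D_Q^*$ be the sum of $\bar D_{Q'}$ over the cells meeting $2Q^*$. Then $H^d\sum_QD_Q^*\le CH^2$, and we claim that
$$\|f_Q-P_Q\|_{2Q^*}\le CD_Q^*,\qquad\operatorname{Lip}\big(f_Q-P_Q;\tfrac32Q^*\big)\le\frac{CD_Q^*}H,\qquad\|\Gamma-f_Q\|_{Q^*\cap\Omega}\le C\eta_nD_Q^*.\tag{18}$$
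If a boundary cell meets $2Q^*$, then $D_Q^*\ge H$ and the first bound follows from Lipschitz continuity. Otherwise, apply Lemma A.2(c) to $f_Q$ on each cell meeting $2Q^*$, and compare the planes of adjacent cells through a common hub. The second bound follows from the first by convexity. The third follows from the second, because $\widehat\ell_j$ supports $f_Q$ at a point within $\eta_nH$ of $x$.

Fix $b\le1$, the reciprocal of an integer. A cell can be split into $b^{1-d}$ *boxes of direction $k$*, with side $H$ in coordinate $k$ and side $bH$ in the others. Outside an event of probability $O(n^{-10})$, every such box $R$, every convex $\phi$ on $2R$ and every affine $P$ satisfy
$$\Big|\sum_{X_i\in R}\xi_i\phi(X_i)\Big|\le C(n|R|)^{1-2/d}\|\phi\|_{2R},\qquad\Big|\sum_{X_i\in R}\xi_iP(X_i)\Big|\le C\sqrt{N\log n}\,\|P\|_R,\tag{19}$$
with $C$ independent of $b$.

The second bound follows from (F3). For the first, map $R$ affinely onto the unit cube. Convex functions bounded by one on $2R$ become uniformly bounded and Lipschitz there. Such a class has sup-norm metric entropy at most $C\epsilon^{-d/2}$ (Bronshtein, 1976). With high probability $R$ contains $m\le2n|R|$ points. Given these points, Dudley's bound on the expected supremum is $Cm^{1-2/d}$. Gaussian concentration adds at most $C\sqrt{m\log n}=o((n|R|)^{1-2/d})$.

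Now decompose
$$\langle\xi,\widehat\theta\rangle_n=\langle\xi,F_{\widehat z}\rangle_n+\frac1n\sum_Q\sum_{X_i\in Q}\xi_i(f_Q-P_Q)(X_i).\tag{20}$$
The first term is $o(h^2)$, by (17) and Lemma A.3 with $z'=0$ and $\rho_*\asymp1$. With $b=1$, (18) and (19) bound the second term by $CN^{-2/d}H^d\sum_QD_Q^*\le Ch^2$. The exceptional events contribute $o(h^2)$ in expectation, since $|\langle\xi,\widehat\theta\rangle_n|\le B\|\xi\|_n$. As $\mathbb E\langle\xi,\theta^0\rangle_n=0$, inequality (2) with $\theta^*=\theta^0$ proves $\mathcal R(E_K)\le Ch^2$.

### C.2 An accurate fit gains little from the noise

From now on let $f_0=f_{s,0}$, where $s\asymp\sqrt h$ is the reciprocal of an integer.

**Lemma C.1.** *On the events above, with $C$ independent of $b$,*
$$\langle\xi,\widehat\theta\rangle_n\le Cb^{2/d}h^2+C_b\,h\|u\|_{n,1}+o(h^2).$$

*Proof.* Call coordinate $k$ *free* for $Q$ if the $k$th coordinate of its center is at least $b^2s$ from $s\mathbb Z$. Split $Q$ into boxes of a free direction $k(Q)$ if there is one, and of direction $k(Q)=1$ otherwise. Write $\Delta_j^t\phi(x)$ for the centered second difference of $\phi$ with step $t$ in coordinate $j$.

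Let $R\subset Q$ be one of these boxes, with center $x_R$ and sides $a_j$. Put $\phi=f_Q-P_Q$, and let $P$ be a supporting plane of $\phi$ at $x_R$. The box $2R$ lies in the convex hull of the points obtained by moving $x_R$ by $\pm da_j$ in coordinate $j$. Hence
$$0\le\phi-P\le\sum_j\Delta_j^{da_j}\phi(x_R)\quad\text{on }2R.$$
For $j\ne k(Q)$, these differences telescope along each row of $1/b$ boxes. By (18), each row sum is at most $CbD_Q^*$. Their average over the boxes of $Q$ is therefore at most $Cb^2D_Q^*$.

Also $\|P\|_R\le CD_Q^*$. By (17) and (19), the planes $P$ contribute $o(h^2)$ to (20). Applying (19) to $\phi-P$, with $n|R|=Nb^{d-1}$, gives
$$\langle\xi,\widehat\theta\rangle_n\le Ch^2b^{2/d-2}(M+b^2)+o(h^2),\qquad M=H^{d-2}\sum_Q\operatorname*{avg}_{R\subset Q}\Delta_{k(Q)}^{dH}f_Q(x_R).\tag{21}$$

It remains to bound $M$. Its summands are nonnegative, so we may add further terms of the same form. Whenever all three points of a difference lie in $\Omega$, (18) lets us replace $f_Q$ by $\Gamma$. These replacements change the normalized sums by $O(\eta_n)$ in total.

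First consider cells with no free coordinate. They lie in at most $Cb^2H^{1-d}$ rows of cells parallel to the first axis, since their second coordinate is not free. Along a line of box centers in such a row, the differences of $\Gamma$ telescope to at most $CH$. The boundedly many differences of $f_Q$ at the two ends are each at most $CH$. These cells therefore contribute at most $Cb^2+o(1)$ to $M$.

For the other cells, choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes within $b^2s/2$ of $s\mathbb Z$, equals one at distance at least $b^2s$, and has $|\chi''|\le C(b^2s)^{-2}$. Since $H=o(s)$, we have $\chi(x_k)\Delta_k^{dH}f_0(x)=0$. Both $0$ and $1$ are knots, so summation by parts along a line of centers of direction $k$ has no boundary terms. It gives
$$\sum_R\chi(x_{R,k})\,\Delta_k^{dH}\Gamma(x_R)\le\frac{CH^2}{(b^2s)^2}\sum_R|\Gamma-f_0|(x_R).$$

On each cell, $\Gamma$ is within $CD_Q^*$ of an affine function, and $f_0$ is within $CsH$ of one. Moreover $(\Gamma-f_0)(X_i)=u_i$. Apply (F4) to the difference of these affine functions, using $\lceil cN\rceil$ points from each subcube. This gives
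$$H^d\sum_Q\|\Gamma-f_0\|_Q\le C\|u\|_{n,1}+CH^2+CsH=C\|u\|_{n,1}+o(h).$$
As $s^2\asymp h$, we conclude that $M\le Cb^2+C_b\|u\|_{n,1}/h+o(1)$. Substitution in (21) proves the lemma. ∎

### C.3 The lower bounds

Consider the pair
$$\theta_i^*=\kappa|X_i|^2+\kappa h^2\,\mathbf 1\{i\text{ isolated},\ \xi_i>0\},\qquad g_i^*=2\kappa X_i.$$
Its residuals satisfy $r_{ji}\ge\kappa|X_i-X_j|^2-\kappa h^2\mathbf 1\{j\text{ isolated}\}\ge0$, so it is feasible for small $\kappa$. Also $\max_i|\theta_i^*-\theta_i^0|\le C\kappa h$. Inequality (2) gives
$$\mathbb E\langle\xi,\widehat\theta\rangle_n\ge\mathbb E\langle\xi,\theta^*\rangle_n-C\kappa^2h^2-C\kappa^2\mu_n\ge(c\kappa-C\kappa^2)h^2.$$
Fix $\kappa$ so that the last coefficient is positive, and then fix a sufficiently small $b$. Lemma C.1 forces $\mathbb E\|u\|_{n,1}\ge ch$. Hence $\mathcal R(E_K)\ge ch^2$.

We finally pass to the predictor. If $\max_i\widehat\theta_i<B$, then adding a small positive constant to $\widehat\theta$ is feasible. Optimality gives $\sum_iu_i\ge\sum_i\xi_i$. Since $|u_i|=2u_i^+-u_i$ and $\widehat f_K(X_i)\ge\widehat\theta_i$,
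$$\|u\|_{n,1}\le2\|\widehat f_K-f_0\|_{n,1}+\Big|\frac1n\sum_i\xi_i\Big|.$$
If instead $\max_i\widehat\theta_i=B$, then $\widehat f_K-f_0\ge B-B_0$ somewhere. Lipschitz continuity and (F1) give
$$\|u\|_{n,1}\le2B\le C\int|\widehat f_K-f_0|\,d\mathbb P.$$

The predictor is convex, $L$-Lipschitz and bounded by $B+L\sqrt d$. By symmetrization and the entropy bound used for (19), its empirical and population $L^1$ errors differ by at most $Ch^2$ in expectation. Combining the two cases,
$$ch\le\mathbb E\|u\|_{n,1}\le C\,\mathbb E\int|\widehat f_K-f_0|\,d\mathbb P+Ch^2+Cn^{-1/2}.$$
The last two terms are $o(h)$. Jensen's inequality completes the proof of Theorem 3.2. ∎

## Appendix D. Arbitrary oblivious edge sets

### D.1 The feasible values

Let $\Theta$ be the set of value vectors feasible for (1). For a probability vector $p$ on the out-neighbors of $j$, define
$$S_{j,p}(\theta)=\sum_ip_i\theta_i+L\Big|\sum_ip_i(X_i-X_j)\Big|-\theta_j.$$
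When $j$ has out-neighbors, the minimax theorem gives $\max_{|g_j|\le L}\min_{i:(j,i)\in W}r_{ji}=\min_pS_{j,p}(\theta)$. Thus $\theta\in\Theta$ exactly when $\theta\in[-B,B]^n$ and every $S_{j,p}(\theta)$ is nonnegative.

It follows that $\Theta$ is convex. It is also closed under coordinatewise maxima, because $\theta_j\ge\theta_j'$ implies $S_{j,p}(\theta\vee\theta')\ge S_{j,p}(\theta)$.

Set
$$s=h^{1/5},\qquad t=\frac{\kappa sh}{6d},\qquad a=\frac{th}{2s}=\frac{\kappa h^2}{12d}.$$
Write $f_\tau=f_{s,\tau}$, and let $\mathbb E_\tau$ denote the average over $\tau\in[0,s)$. Using the same design, errors and edges for every $\tau$, let $\theta^\tau$ be the fit to the responses $f_\tau(X_i)+\xi_i$. Each fit has the correct law because $W$ is oblivious. Define
$$u^\tau=\theta^\tau-f_\tau,\qquad\widetilde\theta^\tau=\theta^\tau\vee(f_\tau-t),\qquad\bar\theta=\mathbb E_\tau\widetilde\theta^\tau.$$
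The values of $f_\tau-t$ are feasible for large $n$. Hence $\widetilde\theta^\tau$ and $\bar\theta$ belong to $\Theta$.

**Lemma D.1.** *Let*
$$v_j=\mathbf 1\{j\text{ isolated},\ \xi_j>0\}\,\big(a-\mathbb E_\tau(u_j^\tau-t)^+\big)^+.$$
*Then $\bar\theta+v\in\Theta$.*

*Proof.* Fix an isolated $j$ and a probability vector $p$ on its out-neighbors. There are a coordinate $k$ and a sign, say positive, such that $p$ gives mass at least $1/(2d)$ to the points with $X_{ik}-X_{jk}\ge h$. For a fraction $h/(2s)$ of the shifts $\tau$, a knot lies in $(X_{jk},X_{jk}+h/2)$.

For such a shift, let $\gamma$ be a subgradient of $f_\tau$ at $X_j$. Since $|\gamma|\le L$,
$$S_{j,p}(f_\tau)\ge\sum_ip_i\big[f_\tau(X_i)-f_\tau(X_j)-\gamma^\top(X_i-X_j)\big]\ge\frac1{2d}\cdot2\kappa s\cdot\frac h2=3t.$$
Moreover, $\widetilde\theta_i^\tau\ge f_\tau(X_i)-t$ for every $i$, and $\widetilde\theta_j^\tau\le f_\tau(X_j)+t+(u_j^\tau-t)^+$. For these shifts, therefore,
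$$S_{j,p}(\widetilde\theta^\tau)\ge t-(u_j^\tau-t)^+.$$
For the remaining shifts, $S_{j,p}(\widetilde\theta^\tau)\ge0$ by feasibility. As $S_{j,p}$ is affine,
$$S_{j,p}(\bar\theta)\ge a-\mathbb E_\tau(u_j^\tau-t)^+.$$
Since also $\bar\theta\in\Theta$, we have $S_{j,p}(\bar\theta)\ge v_j$ for every $j$ and $p$. Because $v\ge0$, it follows that $S_{j,p}(\bar\theta+v)\ge0$. Finally, if $v_j>0$, then $\bar\theta_j+v_j\le B_0+t+a\le B$. ∎

### D.2 Proof of Theorem 3.4

Put $\delta^2=\mathcal R(W)$, so that $\mathbb E\|u^\tau\|_n^2\le\delta^2$ for every $\tau$. Test the first-order optimality condition for $\theta^\tau$ against $\bar\theta+v$ and any feasible slopes for it. This gives
$$\langle\xi,\bar\theta+v-\theta^\tau\rangle_n\le\langle u^\tau,\bar\theta+v-\theta^\tau\rangle_n+\mu_nL^2.\tag{22}$$
We average (22) over $\tau$ and take expectations.

For the right side, we have $|\widetilde\theta^\tau-f_\tau|\le|u^\tau|$ coordinatewise, $|f_\tau-\mathbb E_\tau f_\tau|\le Cs^2$ and $0\le v\le a$. By Cauchy–Schwarz, the averaged right side is at most
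$$\delta(2\delta+Cs^2+a)+\mu_nL^2.$$

For the left side, $0\le\widetilde\theta_j^\tau-\theta_j^\tau\le(|u_j^\tau|-t)^+$, and
$$\xi_jv_j\ge a\,\xi_j^+\mathbf 1\{j\text{ isolated}\}-|\xi_j|\,\mathbb E_\tau(|u_j^\tau|-t)^+.$$
The averaged left side is therefore at least
$$ca-\frac2n\sum_j\mathbb E\,\mathbb E_\tau\big[|\xi_j|(|u_j^\tau|-t)^+\big].$$
Use $(|u|-t)^+\le u^2/t$ when $|\xi_j|\le C\sqrt{\log n}$, and $|u_j^\tau|\le2B$ otherwise. The subtracted term is at most $C\sqrt{\log n}\,\delta^2/t+O(n^{-2})$.

Substituting the values of $s,t,a$ and using $\mu_n=o(h^2)$, we obtain
$$ch^2\le C\sqrt{\log n}\,\frac{\delta^2}{h^{6/5}}+C\delta h^{2/5}+2\delta^2+o(h^2).$$
If $\delta^2\le c'h^{16/5}(\log n)^{-1/2}$, the right side is at most $Cc'h^2+o(h^2)$. This is a contradiction for small $c'$. Hence $\mathcal R(W)\ge c'n^{-16/(5d)}(\log n)^{-1/2}$, with constants independent of $W$.

The last assertion of the theorem follows because $16/(5d)<4/(d+4)$ exactly when $d>16$. ∎
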